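# Limits of Informative Relationship Multi-task Learning: Worst-case Lower Bounds for Every Convex Task Covariance Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Informative relationship learning splits the $d\times m$ weight matrix of $m$ tasks into a shared part, penalized through a learned task covariance, and a specific part, penalized by an exclusive Lasso. Its known error bound is no smaller in order than $\sigma^2md$, the risk of fitting each task by least squares. We prove that no convex covariance penalty improves on this in the worst case over coefficients of unrestricted size. Even when the shared part has rank one and each task has at most $m$ exclusive features, the worst-case prediction risk is at least $\sigma^2md$ on every full-rank design. The result extends to every convex penalty on the shared part that is invariant under feature rotations. The exclusive Lasso may also be replaced by any convex, sign-invariant penalty that is additive over tasks. Convexity alone is not the obstacle. For orthonormal designs and $d\ge m^3$ divisible by $m$, a convex estimator that learns one covariance per block of features has risk at most $16\sigma^2d$ on the same class, which is minimax up to a constant.

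**Keywords:** Multi-task Learning, Relationship Learning, Convex Regularization, Lower Bounds

## 1. Introduction

Multi-task learning (MTL) [1] fits related tasks together, in the hope of doing better than fitting them separately. When the relations are unknown, they must be estimated from the same data.

A standard device is the penalty $\mathrm{tr}(H\Omega^{-1}H^T)+g(\Omega)$, minimized over a task covariance $\Omega$. The function $g$ is a trace constraint in [3], an entrywise $\ell_1$ norm in [4], a mixture involving both norms in [5], and a spectral constraint in [6]. A second device is to write the weights as $W=H+P$, so that $P$ absorbs what the tasks do not share [7, 8]. Chang et al. [2] combine the two, with an exclusive Lasso on $P$.

However, the theory in [2] does not show a gain from sharing. With unit-norm features and $n$ samples per task, its restricted eigenvalues are at most of order $(mn)^{-1/2}$. The bound of its Theorem 3 on the total squared prediction error is then at least of order $\sigma^2md$. Yet a rank-one shared part with $s$ exclusive features per task has only about $d+ms$ parameters. One might therefore expect a sharper analysis, or a better $g$, to gain a factor of $m$.

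In this paper, we show that neither can do so uniformly over such weights. All lower bounds below concern full-rank designs and coefficients of unrestricted size. The contributions are as follows:

- With the exclusive Lasso and $s\ge m$, every convex $g$ has worst-case risk at least $\sigma^2md$. The constant is exact, and selection from a finite tuning grid barely helps once $s$ is multiplied by the size of the grid.
- Suppose the tasks form $r$ equal groups, with $d\ge2m$ and $rs\ge2$. With the Lasso or exclusive Lasso, the worst-case risk is at least $\sigma^2d\min\{m,rs\}/8$. The rank and the sparsity thus multiply in the risk, although they add in the parameter count.
- Suppose the penalty on $P$ is a sum of norms on blocks of $b$ features, each invariant under sign changes of features. For a rank-one shared part, orthonormal designs, $s\ge2m$ and $d\ge bms$, the best worst-case risk over all such penalties and all convex $g$ has order $\sigma^2(d+md/b)$. It is attained without any global covariance.

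**Notations:** Columns index tasks and rows index features. The $j$-th column of $P$ is $p_j$, and $\|P\|_{1,2}=(\sum_j\|p_j\|_1^2)^{1/2}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the trace norm, $R^*$ for the convex conjugate and $\mathrm{ri}$ for relative interior. The matrix $(G;z)$ is $G$ followed by the row $z$ and padded with zero rows. The set of maximizers of $\langle V,\cdot\rangle$ on $F$ is $F[V]$, and passing to it is called *exposing* $V$. We put $F[V_1,\dots,V_p]=F[V_1]\cdots[V_p]$.

## 2. Related work

### 2.1. Robust multi-task learning

Guarantees for low-rank plus sparse decomposition usually assume incoherence [9] or bounded entries [8]. The lower bounds in [8, 10] concern recovery of the separate components. We ask only for their sum, so non-identifiability plays no role.

The closest negative result in MTL is due to Tian, Li and Avella Medina [11]. They show that several families of regularizers, including decomposition methods, suffer a dimension-dependent error when a fraction of the tasks is arbitrarily contaminated. Here every task follows the model, and the shared penalty ranges over all convex rotation-invariant functions.

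Other barriers apply to combinations of norms for simultaneously structured signals [12], to separable penalties on badly conditioned designs [13], and to the gap between convex estimation and Bayes risk in proportional asymptotics [14]. Our bounds concern a sum of two components and hold even for orthonormal designs.

### 2.2. Multi-task relationship learning

Covariance penalties have conjugates that are convex functions of a Gram matrix, a structure studied in [17]. Blockwise trace norms appear in [18], and the discussion in [2] suggests learning relations within categories of features. Our upper bound applies this known type of penalty, with a standard analysis.

The lower bounds use three known ideas: the link between risk and distance to a subdifferential [16], the large-signal limit [15], and lexicographic maximization [19]. The new ingredient is a row-by-row construction of the signal in which each exclusive feature uses up one of only $O(m)$ dimensions.

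## 3. Methods

### 3.1. Decomposition Estimators

Task $j$ has a design $X_j\in\mathbb R^{d\times n_j}$ and responses $y_j$. Write $\mathcal XW=(X_j^Tw_j)_{j\le m}$. We study $\hat W=\hat H+\hat P$, where $(\hat H,\hat P)$ minimizes

$$\tfrac12\|y-\mathcal X(H+P)\|^2+R_1(H)+R_2(P).\tag{1}$$

The penalties are convex, take values in $[0,\infty]$, vanish at zero, and include their tuning parameters. To cover cases where (1) is not attained, let $R$ be the closure of $W\mapsto\inf_H\{R_1(H)+R_2(W-H)\}$. We define $\hat W$ as the minimizer of $\frac12\|y-\mathcal XW\|^2+R(W)$.

Throughout, $R_1$ is **rotation-invariant**: $R_1(OH)=R_1(H)$ for every orthogonal $d\times d$ matrix $O$. The main example is a **covariance penalty**

$$R_1(H)=\inf_{\Omega\succeq0}\{\mathrm{tr}(H\Omega^{-1}H^T)+g(\Omega)\},\qquad g\text{ convex},\quad \inf g=0.\tag{2}$$

For singular $\Omega$, the trace uses the pseudoinverse and is infinite unless the rows of $H$ lie in the range of $\Omega$.

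We consider three types of penalty on $P$:

- **(A)** $R_2(P)=\sum_j\phi_j(p_j)$, with each $\phi_j$ convex and invariant under sign changes of coordinates.
- **(B)** $R_2(P)=\Psi(\|p_1\|_1,\dots,\|p_m\|_1)$, with $\Psi$ convex and nondecreasing in each argument.
- **(C$_b$)** The rows are split into $d/b$ blocks of size $b$. Then $R_2$ is a sum of norms of these blocks, each invariant under sign changes of rows.

Set $\nu=0$ for type (A) and $\nu=m$ for type (B). For the exclusive Lasso $\lambda\|P\|_{1,2}$, which is of type (B), set $\nu=1$.

Both models of [2] combine (2) with the exclusive Lasso. Type (A) contains the Lasso, the group penalty of [7], and the constraint $P=0$. Type (C$_1$) allows an arbitrary norm on each row.

### 3.2. Blockwise Relationship Learning

Suppose the tasks form known groups of size $t$, and let $b$ divide $d$. A *tile* $T$ consists of one block of $b$ features and one group of tasks. The blockwise estimator uses the single penalty

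$$\mu\sum_T\|W_T\|_*=\frac\mu2\sum_T\inf_{\Omega_T\succ0}\{\mathrm{tr}(W_T\Omega_T^{-1}W_T^T)+\mathrm{tr}\,\Omega_T\},\qquad\mu=\sigma(\sqrt b+\sqrt t),\tag{3}$$

where $\sigma$ is the noise level. For orthonormal designs, it soft-thresholds the singular values of each tile. With one group, it is an instance of (1) of type (C$_b$), with $g$ the indicator of $\{0\}$.

## 4. Properties

### 4.1. Basic Assumption

Let $m\ge2$ and $y=\mathcal XW+\delta$, with $\delta\sim N(0,\sigma^2I)$. Each $X_j$ has rank $d$, and the design is *orthonormal* if $X_jX_j^T=I$ for all $j$. The prediction risk is

$$\mathcal R(W)=\mathbb E\|\mathcal X(\hat W-W)\|^2.$$

Single-task least squares has $\mathcal R(W)=\sigma^2md$ for every $W$.

Split the first $rt\le m$ tasks into $r$ known groups of size $t$. The class $\mathcal W(r,t,s)$ consists of the matrices $H+P$ such that:

- $H$ has rank at most one on each group;
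- each column of $P$ has at most $s$ nonzero entries;
- $H$ and $P$ vanish outside the groups.

This corresponds to a block-diagonal task covariance with rank-one blocks. We write $\mathcal W(s)=\mathcal W(1,m,s)$. No bound is placed on the entries, and the restricted eigenvalue assumption of [2] is not imposed.

### 4.2. Theoretical Analysis

**Theorem 1.** *Let $R_1$ be rotation-invariant, let $R_2$ be of type (A) or (B), and let $s\ge m-1+\nu$. There is a sequence $W^{(k)}\in\mathcal W(s)$, depending only on the penalties, such that for every full-rank design and every $\sigma$,*

$$\liminf_{k\to\infty}\mathcal R(W^{(k)})\ge\sigma^2md.$$

The choice $R_1=0$ gives least squares, so the bound is exact. For the models of [2], the condition is $s\ge m$. The next statement covers cross-validation over a finite grid.

**Corollary 1.** *Take $N$ pairs of penalties as in Theorem 1, with each $R_2$ a norm. Let $s\ge N(m-1+\nu)$, using the largest of their values of $\nu$. Any data-dependent choice among the $N$ estimators has worst-case risk at least $\sigma^2(md-4\log(2N))$ on $\mathcal W(s)$.*

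When task relations are sparse, $s$ need only be comparable to the group size.

**Theorem 2.** *Let $R_1$ be rotation-invariant and let $R_2$ be the Lasso or the exclusive Lasso. For all $r,t,s\ge1$ with $rt\le m$,*

$$\sup_{\mathcal W(r,t,s)}\mathcal R\ \ge\ \sigma^2\,(d-\min\{m,rs\})\,\frac{t(rs-1)}{s+t}.$$

*If $rt=m$, $d\ge2m$ and $rs\ge2$, this is at least $\sigma^2d\min\{m,rs\}/8$.*

For covariance penalties, $R_2$ may also couple the tasks through arbitrary norms on rows.

**Theorem 3.** *Let $R_1$ be a covariance penalty, let $R_2$ be of type (C$_b$), and let $s\ge2m$. Then*

$$\sup_{\mathcal W(s)}\mathcal R\ \ge\ \sigma^2m\,(d/b-2m).$$

**Theorem 4.** *For an orthonormal design and $rt=m$, the estimator with penalty (3) satisfies*

$$\sup_{\mathcal W(r,t,s)}\mathcal R\ \le\ 4\sigma^2r\,(b+t)(d/b+st).$$

The class contains a linear space of dimension $rd$, so every estimator has worst-case risk at least $\sigma^2rd$. With $b=t$ and $d\ge st^2$, Theorem 4 gives $16\sigma^2rd$. In particular, for $s=m$ and $d=m^3$, every estimator that combines (2) with the exclusive Lasso loses a factor of at least $m/16$.

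**Corollary 2.** *Let the design be orthonormal, $s\ge2m$ and $d\ge bms$. The infimum of $\sup_{\mathcal W(s)}\mathcal R$ over all covariance penalties $R_1$ and all $R_2$ of type (C$_b$) lies between*

$$\tfrac13\sigma^2(d+md/b)\qquad\text{and}\qquad8\sigma^2(d+md/b).$$

## 5. Proofs and Analysis

We use basic convex analysis from [20], including the fact that almost every linear functional has a unique maximizer on a given compact convex set.

### 5.1. From faces to risk

We have $R^*=R_1^*+R_2^*\ge0$. Let $K_1,K_2,K$ be the closures of the domains of $R_1^*,R_2^*,R^*$. The first two domains are convex and symmetric, so both contain zero in their relative interiors. Hence $K=K_1\cap K_2$.

Optimality of $\hat W$ gives

$$G:=\mathcal X^T(y-\mathcal X\hat W)\in\partial R(\hat W)\subset K,\qquad\mathcal X(\hat W-W)=\bar\delta-\mathcal TG.\tag{4}$$

Here $\bar\delta$ is the projection of $\delta$ on the range of $\mathcal X$, and $\mathcal T=\mathcal X(\mathcal X^T\mathcal X)^{-1}$ is a bijection onto that range. The estimator can therefore remove noise only in directions in which $G$ can move.

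**Lemma 1.**

*(i) If $K$ is unbounded, there is a matrix $V$ with one nonzero entry such that $\mathcal R(\tau V)\to\infty$ as $\tau\to\infty$.*

*(ii) Suppose $K$ is bounded and $F=K[V_1,\dots,V_p]$. There are $W^{(k)}\in\mathrm{span}(V_1,\dots,V_p)$ along which $\mathrm{dist}(G,F)\to0$, for every full-rank design and every $\delta$. One sequence can serve finitely many penalties with the same $V_1,\dots,V_p$.*

*(iii) If this $F$ lies in an affine space of codimension $c$, then $\liminf_k\mathcal R(W^{(k)})\ge\sigma^2c$.*

*Proof.* Suppose $G_k\in\partial R(\tau_kV+D_k)$, where $\tau_k\to\infty$ and $D_k$ is bounded. For $G'\in\mathrm{dom}\,R^*$,

$$\langle G_k-G',\tau_kV+D_k\rangle\ge R^*(G_k)-R^*(G')\ge-R^*(G').$$

Dividing by $\tau_k$ shows that

$$\text{every limit point of }G_k\text{ lies in }K[V].\tag{5}$$

(i) Some coordinate $V$ is unbounded above on $K$, so $K[V]$ is empty. Fix $\delta$ and take $W=\tau V$. If $\hat W-W$ were bounded along a subsequence, then so would $G$ be, contradicting (5). Fatou's lemma gives the claim.

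(ii) Let $U$ be the open $1/k$-neighborhood of $F$, and let $F_l=K[V_1,\dots,V_l]$. We claim that $F_l[V]\subset U$ implies $F_{l-1}[V_l+\epsilon V]\subset U$ for all small $\epsilon>0$.

Indeed, take $G_\epsilon\in F_{l-1}[V_l+\epsilon V]$. Its limit points as $\epsilon\to0$ lie in $F_l$. For every $G'\in F_l$,

$$\epsilon\langle G_\epsilon-G',V\rangle\ge\langle G'-G_\epsilon,V_l\rangle\ge0.$$

The limit points thus lie in $F_l[V]$, and compactness proves the claim.

Backward induction gives $V$ in the span with $K[V]\subset U$. By (5), for all large $\tau$ we have $\partial R(\tau V+D)\subset U$ whenever $\|D\|\le k$. Put $W^{(k)}=\tau V$. For fixed $\delta$, (4) bounds $\hat W-W^{(k)}$ uniformly in $k$, which proves convergence. Each choice required only a small enough $\epsilon$ or a large enough $\tau$, so finitely many penalties can be handled together.

(iii) By (4) and Fatou's lemma, the limit inferior is at least $\mathbb E\,\mathrm{dist}^2(\bar\delta,\mathcal T\,\mathrm{aff}F)\ge\sigma^2c$. ∎

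From now on $K$ is bounded. The goal is to reach a small face by functionals whose span lies in the signal class.

### 5.2. Exposing one row

The set $K_1$ is rotation-invariant. Intersecting it with a Frobenius ball containing $K$, we may assume it is compact. Replacing a row by zero preserves $K_1$ and $K_2$, since this averages a matrix with a sign change of itself.

For type (A), $K_2$ is a product of sign-invariant convex sets, one per column. For type (B),

$$R_2^*(G)=\sup_{a\ge0}\Big\{\sum_ja_j\|g_j\|_\infty-\Psi(a)\Big\}.$$

It follows that

$$K_2=\{G:\ \exists\beta\in\mathcal B\text{ with }|G_{ij}|\le\beta_j\text{ for all }i,j\},\tag{6}$$

where $\mathcal B\subset[0,\infty)^m$ is closed, convex and closed under decreasing coordinates. Intersecting $\mathcal B$ with a large cube makes it compact without changing $K$. For the exclusive Lasso, $\mathcal B=\{\beta\ge0:\|\beta\|\le\lambda\}$.

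We work with the compact convex set of pairs $(G,\beta)$ such that $G\in K_1$ and $\beta$ is as in (6). Functionals act on $G$ only. For type (A), simply omit $\beta$.

Suppose the functionals exposed so far involve only the first $i<d$ rows. Let $\Phi$ be the projection of the current face on those rows and $\beta$. The face consists of all feasible pairs that project into $\Phi$. Define

$$A=\{(z,\beta):\ (G;z)\in K_1\text{ for some }G\text{ with }(G,\beta)\in\Phi\}.$$

This set is compact, convex and symmetric in $z$. Let $L$ be the span of its $z$-coordinates. Let $\mathcal B_\Phi$ be its projection on $\beta$, which is also that of $\Phi$, and put $\ell=\dim\mathcal B_\Phi$.

The values of row $i+1$ and $\beta$ on the current face form the set $A\cap Q$, where $Q$ is a polyhedron:

- Under (6), $Q=\{(z,\beta):|z_j|\le\beta_j\text{ for all }j\}$.
- For type (A), we will only meet the case $\Phi=\{G\}$. Then $Q=\{z:(G;z)\in K_2\}$ is a product of intervals.

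Now expose finitely many functionals on row $i+1$, and let $E\subset A\cap Q$ be the resulting set of values.

**Lemma 2.** *Let $C$ be the projection of $E$ on the coordinates $z_J$ of a group $J$. If $C$ is not a polytope, there is a nonempty open set of $w\in\mathbb R^J$ for which $E[w]\cap\mathrm{ri}A=\emptyset$.*

*Proof.* Suppose $x\in E[w]\cap\mathrm{ri}A$, and put $Q_0=Q\cap\mathrm{aff}A$. Near $x$, the sets $A\cap Q_0$ and $Q_0$ coincide. A linear functional maximized at $x$ on the first set is therefore maximized at $x$ on the second. Applying this to each exposed functional in turn shows that $E[w]$ is the intersection of $A$ with a face of $Q_0$.

Thus only finitely many sets $E[w]$ meet $\mathrm{ri}A$. Choose a point from each, and let $C_0$ be the convex hull of their $J$-coordinates. Since $C$ is not a polytope, $C_0\ne C$. The vectors $w$ with $\max_C\langle w,\cdot\rangle>\max_{C_0}\langle w,\cdot\rangle$ form the required set, with $\max_\emptyset=-\infty$. ∎

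The next lemma is where rotation invariance is used.

**Lemma 3.** *Let $i+1<d$, and let $\Phi',L',\ell'$ be the objects defined after row $i+1$. Then $L'\subset L$ and $\ell'\le\ell$. If $E\cap\mathrm{ri}A=\emptyset$, at least one of these relations is strict.*

*Proof.* If $(G;z;z')\in K_1$, then $(G;z')\in K_1$, by zeroing one row and exchanging two. This gives $L'\subset L$. Also $\mathcal B_{\Phi'}\subset\mathcal B_\Phi$.

Suppose $L'=L$ and $\ell'=\ell$. Take $x=((G;z),\beta)\in\mathrm{ri}\,\Phi'$. Then $(z,\beta)\in E$ and $\beta\in\mathrm{ri}\,\mathcal B_{\Phi'}\subset\mathrm{ri}\,\mathcal B_\Phi$. Some point of $\mathrm{ri}A$ therefore has second coordinate $\beta$. By symmetry, $(0,\beta)\in\mathrm{ri}A$.

Since $z\in L'$, some point of $\Phi'$ can be extended within $K_1$ by a row $\epsilon z$ with $\epsilon>0$. Every point of $\Phi'$ can be extended by a zero row. As $x$ is relatively interior, it is a convex combination that gives positive weight to the former point. Hence $(G;z;\eta z)\in K_1$ for some $\eta>0$.

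Rotating the last two rows gives $(G;\sqrt{1+\eta^2}\,z)\in K_1$, so $(\sqrt{1+\eta^2}\,z,\beta)\in A$. Now $(z,\beta)$ is a convex combination of this point and $(0,\beta)$, with positive weight on the latter. Thus $(z,\beta)\in E\cap\mathrm{ri}A$. ∎

The dimension $\ell$ can decrease at most $\nu$ times. This is clear except for the exclusive Lasso. In that case, if $\mathcal B_\Phi$ has two points, their midpoint has norm below $\lambda$ and can be increased in every coordinate. So $\ell\in\{0,m\}$.

### 5.3. Proofs of Theorem 1, Corollary 1 and Theorem 2

**Proof of Theorem 1.** Let $J$ contain all tasks, and visit the rows in order. At each row, form the set $C$ of its possible values and take one of two steps:

- *Shared step.* If $C$ is a polytope, expose its lexicographically largest vertex.
- *Exclusive step.* Otherwise, expose a vector $w$ from Lemma 2 that has a unique maximizer on $C$.

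Both steps fix the row. In particular, $\Phi$ is always a single point for type (A), and the final face of $K$ is a single point.

At the last exclusive step, $C\subset L$ is not a polytope, so $\dim L\ge2$. By Lemma 3, at most $m-2+\nu$ exclusive steps came before it. There are therefore at most $m-1+\nu$ in total.

Only finitely many polytopes were met. For small $\epsilon>0$, the single vector

$$v=(1,\epsilon,\dots,\epsilon^{m-1})$$

exposes the chosen vertex of each. Every shared step can thus use the functional $e_iv^T$. Any matrix in the span of all the functionals equals some $uv^T$ outside at most $m-1+\nu$ rows, so it belongs to $\mathcal W(s)$. Apply Lemma 1 with $c=md$. ∎

**Proof of Corollary 1.** Run the construction for all $N$ pairs at once. Take a shared step when all $N$ sets $C$ are polytopes. Otherwise, apply Lemma 2 to a pair whose set is not a polytope, and choose $w$ with a unique maximizer on all $N$ sets. Charge the step to that pair. By Lemma 3, each pair is charged at most $m-1+\nu$ times.

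Along the common sequence from Lemma 1, the errors converge to $\bar\delta-a_l$, for fixed vectors $a_1,\dots,a_N$ in the range of $\mathcal X$. We have

$$\|\bar\delta-a_l\|^2\ge\|\bar\delta\|^2-\sigma^2\xi_l^2,$$

where $\sigma\xi_l$ is the component of $\bar\delta$ along a line through zero containing $a_l$. Each $\xi_l$ is standard normal, so $\mathbb Ee^{\xi_l^2/4}=\sqrt2$. Jensen's inequality gives $\mathbb E\max_l\xi_l^2\le4\log(2N)$. Apply Fatou's lemma to the smallest of the $N$ losses. ∎

**Proof of Theorem 2.** Both penalties have the form (6), with $\mathcal B=\{\lambda\mathbf 1\}$ for the Lasso. Lemmas 2 and 3 therefore apply even if earlier rows are not completely fixed, and $\ell$ decreases at most once.

Call a group *active* until it has received $s$ exclusive steps. In each row, visit the active groups in order and take a shared or exclusive step as above. After an exclusive step, move directly to the next row. Using $v=(1,\epsilon,\dots,\epsilon^{t-1})$ for all shared steps, the span of the functionals lies in $\mathcal W(r,t,s)$.

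At most $rs$ rows contain an exclusive step. The count in Theorem 1 also bounds their number by $m$.

Consider any other row, and let $\kappa=m-\dim L$ at its start. By Lemma 3, at most $\kappa+1$ exclusive steps have occurred. So at least $r-(\kappa+1)/s$ groups are active, and their coordinates in this row become fixed. The row also lies in $L$. Its values on the final face thus have codimension at least

$$\max\Big\{\kappa,\ t\Big(r-\frac{\kappa+1}s\Big)\Big\}\ \ge\ \frac t{s+t}\,\kappa+\frac s{s+t}\,t\Big(r-\frac{\kappa+1}s\Big)=\frac{t(rs-1)}{s+t}.$$

Sum over these rows and apply Lemma 1. The last assertion follows from $rs-1\ge rs/2$ and $ms/(s+t)\ge\min\{m,rs\}/2$. ∎

### 5.4. Proof of Theorem 3

The sets of possible rows may now be curved at every step. We will steer the Gram matrix through a countable family of states chosen before $v$.

**Setup.** For (2),

$$R_1^*(G)=\sup_{\Omega\succeq0}\{\tfrac14\langle G^TG,\Omega\rangle-g(\Omega)\}.$$

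Let $\mathcal D$ be the convex set of $M\succeq0$ for which this supremum, with $M$ in place of $G^TG$, is finite. Take $c_0\ge\max_K\|G\|^2$ and define

$$\mathcal F_0=\{M'\text{ symmetric}:\ M'\preceq M\text{ for some }M\in\mathrm{cl}\,\mathcal D\text{ with }\mathrm{tr}M\le c_0\}.$$

This set is closed and convex, and

$$K=\{G\in K_2:G^TG\in\mathcal F_0\}.$$

For the nontrivial inclusion, suppose $G^TG\preceq M=\lim M_k$ with $M_k\in\mathcal D$. Write $G=UM^{1/2}$ with $\|U\|_{\rm op}\le1$. Then $UM_k^{1/2}\in\mathrm{dom}\,R_1^*$, and these matrices converge to $G$.

If $K=\{0\}$, the result follows from (4). Otherwise, restrict all rows to the span of the rows of matrices in $K$. A row fixed in this subspace is fixed in $\mathbb R^m$, and the bound on $|S|$ below only improves, so we may assume that the span is $\mathbb R^m$. Averaging Gram matrices then shows that $\mathcal F_0$ contains a positive definite matrix.

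Assume $d/b>2m$, since otherwise there is nothing to prove. Call the first row of each block *usable*. For a usable row $i$, let $B_i$ be the projection of $K_2$ on that row. It is a convex body with zero in its interior. By sign invariance, a matrix supported on usable rows lies in $K_2$ exactly when each such row lies in its $B_i$.

**States.** A *state* is a pair $(L,\mathcal F)$ consisting of a subspace of $\mathbb R^m$ and a closed convex set of symmetric matrices. With $\Pi$ the projection on $L^\perp$, we require that $\Pi M\Pi$ be constant on $\mathcal F$, and that $\mathcal F-zz^T\subset\mathcal F$ for all $z\in L$. The initial state is $(\mathbb R^m,\mathcal F_0)$.

For each state, mark a countable dense subset of the relative boundary of $\mathcal F$. At each marked point $M$, choose a symmetric $\Gamma$ such that $\langle\Gamma,\cdot\rangle$ is nonconstant on $\mathcal F$ and maximal at $M$. Then $z^T\Gamma z\ge0$ on $L$. Define a successor state by

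$$L'=\{z\in L:z^T\Gamma z=0\},$$

$$\mathcal F'=\{M'\in\mathcal F:\ \langle M'-M,\Gamma\rangle=0,\ \ \Pi'(M'-M)\Pi'=0\}.$$

Only countably many states descend from the initial one. Fix $v$ with a unique maximizer on every resulting set $L\cap B_i$.

**Invariant.** We maintain a state, disjoint sets $S,I$ of usable rows, and a matrix $G$ supported on $S\cup I$. The current face is

$$F=\{G'\in K_2:\ G'_I=G_I,\ \ G'\Pi=G\Pi,\ \ G'^TG'\in\mathcal F\},\tag{7}$$

and it contains $G$. The submatrix $G_S$ has rank $m$, and each of its rows lies in the interior of its $B_i$. Initially $I=\emptyset$, $|S|=m$, and $G_S$ is a small multiple of the identity.

**Boundary move.** Suppose $G^TG$ lies on the relative boundary of $\mathcal F$. Consider perturbations $\Delta$ supported on $S$ with $\Delta\Pi=0$. The map

$$\Delta\mapsto(G+\Delta)^T(G+\Delta)-G^TG$$

takes values in the symmetric matrices $D$ with $\Pi D\Pi=0$. Its derivative at zero is onto that space. Indeed, $G_S$ has rank $m$, so $G^T\Delta$ can be any matrix $Y$ with $Y\Pi=0$, and $Y=(I_m+\Pi)D(I_m-\Pi)/2$ gives $Y+Y^T=D$.

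The map is therefore open at zero. An arbitrarily small perturbation makes $G^TG$ a marked point $M$ while preserving the invariant.

Let $V$ equal $G\Gamma$ on the rows $S$ and zero elsewhere. For any $G'=G+\Delta\in F$, we have $\Delta_I=0$, and so

$$0\ge\langle G'^TG'-M,\Gamma\rangle=2\langle\Delta,V\rangle+\mathrm{tr}(\Delta\Gamma\Delta^T).$$

The last term is nonnegative because the rows of $\Delta$ lie in $L$. Hence $\langle\Delta,V\rangle\le0$. Equality holds exactly when those rows lie in $L'$ and $\langle G'^TG'-M,\Gamma\rangle=0$.

Thus $F[V]$ has the form (7) for the successor state. Each boundary move lowers $\dim\mathcal F$, so finitely many of them lead to $G^TG\in\mathrm{ri}\,\mathcal F$.

**Row move.** Suppose $G^TG\in\mathrm{ri}\,\mathcal F$. Take an unused usable row $i$. On $F$, this row lies in $L\cap B_i$. Let $z$ be the unique maximizer of $\langle v,\cdot\rangle$ on that set.

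If $G^TG+zz^T\in\mathcal F$, then $G+e_iz^T\in F$. Exposing $e_iv^T$ therefore fixes row $i$ at $z$. Update $G$ and add $i$ to $I$.

Otherwise, $G^TG+\theta^2zz^T$ lies on the relative boundary for some $\theta\in(0,1)$, because $zz^T$ is parallel to $\mathrm{aff}\,\mathcal F$. Put $\theta z$, which is interior to $B_i$, in row $i$ of $G$, and add $i$ to $S$. Make a boundary move, with a perturbation small enough that $M-\theta^2zz^T\in\mathrm{ri}\,\mathcal F$. A nonconstant linear functional is not maximal at a relatively interior point. So $z^T\Gamma z>0$, and $\dim L$ decreases.

**Conclusion.** The second case occurs at most $m$ times. When all usable rows have been visited, $|S|\le2m$ and at least $d/b-2m$ rows are fixed. Every exposed functional is either supported on $S$ or equal to some $e_iv^T$, so their span lies in $\mathcal W(2m)$. Lemma 1 completes the proof. ∎

### 5.5. Proofs of Theorem 4 and Corollary 2

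By scaling, take $\sigma=1$. The problem separates into tiles. On one tile, $\hat W$ is the proximal map of $\mu\|\cdot\|_*$ at $W+Z$, with $Z$ standard Gaussian. This map is nonexpansive and sends $W+G$ to $W$ whenever $G\in\mu\,\partial\|W\|_*$. Hence $\|\hat W-W\|\le\|Z-G\|$ for every such $G$, as in [16].

Let $W=U\Sigma V^T$ have rank $\rho$, and put $Z_\perp=(I-UU^T)Z(I-VV^T)$. Take $G$ to be $\mu UV^T$ plus the matrix obtained by clipping the singular values of $Z_\perp$ at $\mu$. Then

$$\mathbb E\|Z-G\|^2\le\rho(b+t)+\rho\mu^2+\min\{b,t\}\,\mathbb E(\|Z\|_{\rm op}-\mu)_+^2.$$

We have $\mathbb E\|Z\|_{\rm op}\le\sqrt b+\sqrt t=\mu$ by [21], and $\mathrm{Var}\|Z\|_{\rm op}\le1$ by the Gaussian Poincaré inequality. The risk on the tile is therefore at most $(3\rho+1)(b+t)$.

The rank $\rho$ is at most one plus the number of nonzero entries of $P$ in the tile. There are $rd/b$ tiles and at most $rts$ such entries in all. Summing proves Theorem 4.

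In Corollary 2, the upper bound is Theorem 4 with $r=1$ and $t=m$. Since $d/b\ge ms\ge4m$, Theorem 3 gives the lower bound $\sigma^2md/(2b)$. Every estimator also has worst-case risk at least $\sigma^2d$, and $\max\{d,md/(2b)\}\ge(d+md/b)/3$. ∎

## 6. Discussion

The proofs show why changing the covariance penalty does not help. The largest shared coefficients can be absorbed by $P$, so only a few features determine each direction that $H$ learns. The construction places exclusive features at those positions. Rotation invariance limits their number to $O(m)$, regardless of $d$, and spreads the effect of a wrong direction to all remaining features. Separate covariances confine that effect to one block.

The results have three limitations. First, the hard signals depend on the penalties and have widely separated coefficient sizes, which we do not bound. The theorems make no claim about Gaussian coefficients or about the bounded-entry setting of [8]. Second, for $s\ll t$ we do not know whether any decomposition estimator matches Theorem 2. Third, nonconvex covariance penalties are not covered, nor are specific penalties outside types (A), (B) and (C$_b$).

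## 7. Conclusion

We studied rank-one shared weights with $m$ exclusive features per task and coefficients of unrestricted size. On this class, combining the exclusive Lasso with any convex task covariance penalty has worst-case risk at least that of single-task least squares, on every full-rank design. The order $\sigma^2md$ in [2] therefore cannot be lowered uniformly over the class by a new analysis or a new convex covariance penalty. For orthonormal designs and sufficiently many features, learning the relations separately on blocks of features gains a factor of order $m$, which is optimal.

## References

[1] R. Caruana, Multitask learning, Machine Learning 28 (1997) 41–75.

[2] X. Chang, M. Zhou, X. Wang, Y. Yang, P. Yang, Informative relationship multi-task learning: Exploring pairwise contribution across tasks' sharing knowledge.

[3] Y. Zhang, D.-Y. Yeung, A convex formulation for learning task relationships in multi-task learning, arXiv:1203.3536.

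[4] Y. Zhang, Q. Yang, Learning sparse task relations in multi-task learning, in: AAAI, 2017.

[5] C. Ciliberto, L. Rosasco, S. Villa, Learning multiple visual tasks while discovering their structure, arXiv:1504.03106.

[6] L. Jacob, J.-P. Vert, F. Bach, Clustered multi-task learning: A convex formulation, in: NeurIPS, 2008.

[7] J. Chen, J. Zhou, J. Ye, Integrating low-rank and group-sparse structures for robust multi-task learning, in: KDD, 2011.

[8] A. Agarwal, S. Negahban, M. J. Wainwright, Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions, arXiv:1102.4807.

[9] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, A. S. Willsky, Rank-sparsity incoherence for matrix decomposition, arXiv:0906.2220.

[10] Y. Chen, Incoherence-optimal matrix completion, arXiv:1310.0154.

[11] Y. Tian, M. Li, M. Avella Medina, Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms, arXiv:2607.02681.

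[12] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, B. Hassibi, Simultaneously structured models with application to sparse and low-rank matrices, arXiv:1212.3753.

[13] Y. Zhang, M. J. Wainwright, M. I. Jordan, Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, arXiv:1503.03188.

[14] M. Celentano, A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, arXiv:1903.10603.

[15] P. C. Bellec, The noise barrier and the large signal bias of the Lasso and other convex estimators, arXiv:1804.01230.

[16] S. Oymak, B. Hassibi, Sharp MSE bounds for proximal denoising, Foundations of Computational Mathematics 16 (2016).

[17] A. Jalali, M. Fazel, L. Xiao, Variational Gram functions: Convex analysis and optimization, SIAM Journal on Optimization 27 (2017).

[18] F. Ong, M. Lustig, Beyond low rank + sparse: Multi-scale low rank matrix decomposition, arXiv:1507.08751.

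[19] Y. Nesterov, Lexicographic differentiation of nonsmooth functions, Mathematical Programming 104 (2005).

[20] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[21] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. 1, 2001.
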